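\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{defin}{Definition}[section]

\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\E}{\mathbf E}

\title{Mean square stability of stochastic systems with a common infinitely divisible delay: reduction to one discrete delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A system of stochastic differential equations with multiplicative noise is considered. Its drift consists of a scalar damping $a\ge0$ and an arbitrary matrix acting through one delay distribution $\nu$ with finite mean. The distribution is taken from a class that contains all infinitely divisible laws, uniform laws, two-point laws with at least half of the mass at the shorter delay, and convolutions of these. It is shown that mean square stability of the system follows from exponential mean square stability of the system with the single discrete delay $h=-a^{-1}\log\int e^{-a\theta}\nu(d\theta)$, which is the mean delay if $a=0$. This gives an explicit finite-dimensional condition that is necessary and sufficient for stability under all distributions of the class with a given $h$. For $a>0$ no other discrete delay, the mean delay included, has this property, and the restriction on $\nu$ cannot be dropped. The same condition gives stability in probability under nonlinearities of order higher than one, also for slowly varying coefficients. The proof is based on subordination of analytic functions.
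\end{abstract}

\section{Introduction}

The distribution of a delay is seldom known exactly, so stability conditions should depend on few of its characteristics. For a scalar stochastic equation with discrete and distributed delays, Shaikhet \cite{Sh18} obtained a family of such conditions by constructing Lyapunov functionals, and proposed to carry the construction over to systems. For systems, matrix inequalities are given in \cite{FrSh}. These conditions are only sufficient. Exact criteria are also known \cite{AMR,WLL}, but they involve the fundamental solution, which depends on the whole distribution and is rarely available. The recent criterion for systems in \cite{ApTa} concerns a drift without delay.

One can therefore ask whether some delay distribution is the least stable one. For a deterministic scalar equation it is the discrete delay with the same mean. This was conjectured in \cite{BBM} and proved by Bernard and Crauste \cite{BeCr}; the case without a non-delay term is due to Krisztin \cite{Kr}. For deterministic systems there are local results near a Hopf bifurcation \cite{At} and approximations of stability regions of networks \cite{JeCa}. In a scalar stochastic model it was observed that fluctuations decrease when a gamma distribution of the delay is widened \cite{LaTo}.

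Below the question is answered for stochastic systems of any dimension with a scalar damping and a common delay distribution from the class of Definition \ref{D2.1}. No symmetry, normality or commutativity of the matrices is assumed. The least stable delay turns out to be discrete (Theorems \ref{T2.1} and \ref{T3.1}), but with positive damping it is not the mean delay (Theorem \ref{T3.2}). It is shorter than the mean, so for distributions of this class the result improves the condition of \cite{BeCr} with positive damping even in the deterministic scalar case.

Consider in $\mathbf R^d$ the system
\begin{equation}\label{1.1}
\begin{gathered}
dx(t)+\Bigl(ax(t)+B\int x(t-\theta)\nu(d\theta)+g(t,x_t)\Bigr)dt
+\sum_{j=1}^n\sigma_j\int x(t-\theta)\nu_j(d\theta)\,dw_j(t)=0,\\
x(u)=\phi(u),\quad u\le0,\qquad
|g(t,x_t)|\le\int|x(t-\theta)|^\alpha G(d\theta),\quad\alpha>1 .
\end{gathered}
\end{equation}
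Here $a\ge0$, $B$ and $\sigma_j$ are real $d\times d$ matrices, and $w_j$ are independent standard Wiener processes. The integrals are taken over $[0,\infty)$. The probability measures $\nu,\nu_j$ and the finite measure $G$ have finite first moments. The unit mass at $h$ is denoted by $\delta_h$, and $\nu\ne\delta_0$. The initial function $\phi$ is a measurable, not necessarily continuous, $\mathfrak F_0$-measurable process with $\|\phi\|^2=\sup_{u\le0}\E|\phi(u)|^2<\infty$.

\begin{defin}
The zero solution of \eqref{1.1} is said to be
\begin{itemize}
\item[--] mean square stable if $\sup_{t\ge0}\E|x(t)|^2\to0$ as $\|\phi\|\to0$;
\item[--] asymptotically mean square stable if, in addition, $\E|x(t)|^2\to0$ as $t\to\infty$ for all $\phi$;
\item[--] exponentially mean square stable if $\E|x(t)|^2\le Ke^{-\varepsilon t}\|\phi\|^2$ for some $K,\varepsilon>0$ and all $\phi$;
\item[--] stable in probability if for all $r,\varepsilon>0$ there is $\delta>0$ such that $\mathbf P\{\sup_{t\ge0}|x(t)|>r\}<\varepsilon$ for every solution with $\sup_{u\le0}|\phi(u)|\le\delta$ almost surely.
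\end{itemize}
\end{defin}

Let $\Pi=\{s:\Re s>0\}$ and let $H^2$ be the Hardy space of $\Pi$. By the Paley--Wiener theorem, the Laplace transform is an isometry of $L^2(0,\infty)$ onto $H^2$ with the norm $\|f\|_{H^2}^2=\frac1{2\pi}\int|f(i\xi)|^2d\xi$. Two known facts will be used.

\begin{theorem}\label{T1.1}
Let $\chi:\Pi\to\Pi$ be analytic.

{\rm(a) (Littlewood, see \cite[Theorem 1.7]{Du}, transferred to $\Pi$.)} If $a>0$, $\chi(a)=a$ and $F$ is bounded and analytic in $\Pi$, then
\[
\int_{-\infty}^\infty\frac{|(F\circ\chi)(i\xi)|^2}{a^2+\xi^2}d\xi\le\int_{-\infty}^\infty\frac{|F(i\xi)|^2}{a^2+\xi^2}d\xi .
\]

{\rm(b) (Elliott and Jury \cite[Theorem 3.1]{ElJu}.)} If $\chi(z)/z\to1$ as $z\to\infty$ nontangentially, then $f\mapsto f\circ\chi$ is an operator of norm one in $H^2$.
\end{theorem}

\section{Comparison with a discrete delay}

In this section the fundamental solution of the deterministic linear part of \eqref{1.1} is compared with the one for a discrete delay. Put $\hat\nu(s)=\int e^{-s\theta}\nu(d\theta)$ and
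\begin{equation}\label{2.1}
h_\nu(a)=-\frac1a\log\hat\nu(a),\quad a>0,\qquad h_\nu(0)=\int\theta\,\nu(d\theta).
\end{equation}
The function $h_\nu$ is positive and continuous. By Jensen's inequality, $h_\nu(a)<h_\nu(0)$ for $a>0$ unless $\nu$ is a unit mass.

\begin{defin}\label{D2.1}
The distribution $\nu$ is called admissible if $\hat\nu$ has no zeros in $\Pi$ and the branch of $\psi=-\log\hat\nu$ that is real on $(0,\infty)$ satisfies
\begin{equation}\label{2.2}
|\Im\psi(s)|\le\frac{\eta}{a}\,\psi(a)+\frac a\eta\,\Re\psi(s)
\quad\text{for all}\quad s\in\Pi,\quad \eta>|\Im s|,\quad a>0 .
\end{equation}
\end{defin}

\begin{lemma}\label{L2.1}
The following distributions on $[0,\infty)$, and their finite convolutions, are admissible:
\begin{itemize}
\item[\rm(a)] infinitely divisible distributions, including the unit masses;
\item[\rm(b)] uniform distributions on intervals;
\item[\rm(c)] $p\delta_{h_1}+q\delta_{h_2}$ with $h_1<h_2$, $p+q=1$, $p\ge q>0$.
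\end{itemize}
\end{lemma}

Case (a) covers the gamma, inverse Gaussian, lognormal, Pareto and Poisson laws and their shifts \cite{StHa}.

\begin{proof}
Write $\psi(s)=L+i\Theta$ and $\xi=\Im s$. Let us first show that \eqref{2.2} holds for any function $\psi$ that is nondecreasing on $(0,\infty)$ and for some $m,v>0$ satisfies
\begin{equation}\label{2.3}
|\Theta|\le m|\xi|,\qquad v\Theta^2\le2m^2L,\qquad \psi(x)\ge mx-\tfrac12vx^2\quad(x>0).
\end{equation}
Put $A=av/m$. If $A\le1$, the right-hand side of \eqref{2.2} is at least
\[
\Bigl(1-\frac A2\Bigr)m\eta+\frac{A\Theta^2}{2m\eta}
=(1-A)m\eta+\frac A2\Bigl(m\eta+\frac{\Theta^2}{m\eta}\Bigr)\ge|\Theta| .
\]
If $A>1$, then $\psi(a)\ge\psi(m/v)\ge m^2/(2v)$, and the right-hand side is at least $2\sqrt{\psi(a)L}\ge|\Theta|$.

Inequality \eqref{2.2} is preserved by sums and positive integrals of functions $\psi$ and by a change of the time scale. It holds for $\psi(s)=cs$, $c\ge0$. So convolutions and shifts need no further attention.

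(a) By the L\'evy--Khintchine formula, $\psi(s)=cs+\int(1-e^{-s\theta})N(d\theta)$ with $c\ge0$ and $N\ge0$. It suffices to consider $\psi(s)=1-e^{-s}$. This function satisfies \eqref{2.3} with $m=v=1$. The second inequality follows from $|1-\zeta|^2\le2\Re(1-\zeta)$, $|\zeta|\le1$.

(b) Take the interval $[0,2]$, $m=1$, $v=1/3$. Then
\[
\hat\nu(s)=e^{-s}\frac{\sinh s}{s},\qquad
\psi(s)=s-\sum_{k=1}^\infty\log\Bigl(1+\frac{s^2}{\pi^2k^2}\Bigr).
\]
The series gives the third inequality in \eqref{2.3}, and also $\Theta\le\xi$ for $\xi>0$. Integration by parts shows that $\int_0^2e^{-x\theta}\sin\xi\theta\,d\theta>0$ for $x,\xi>0$. Hence $0<\Theta<\pi$ for $\xi>0$, which proves the first inequality.

The function $6L-\Theta^2$ is superharmonic in $\Pi$. It tends to $+\infty$ at infinity and at the zeros $ik\pi$, $k\ne0$, of $\hat\nu$, and to zero at the origin. At the remaining boundary points $i\xi$ with $\xi>0$ we have $\Theta=\xi-k\pi\in(0,\pi)$ and
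\[
e^{-L}=\frac{\sin\Theta}{\xi}\le\frac{\sin\Theta}{\Theta}\le e^{-\Theta^2/6}.
\]
By symmetry and the minimum principle, $\Theta^2\le6L$ in $\Pi$.

(c) Take $\hat\nu(s)=p+\zeta$ with $\zeta=qe^{-s}$, and $m=q$, $v=pq$. Since $|\zeta|<q\le p$, there are no zeros and
\[
\frac{\partial\Theta}{\partial\xi}=1-\Re\frac p{p+\zeta}\le q,\qquad
|\Theta|<\arcsin\frac qp\le\pi q .
\]
Also $\Theta\ge0$ for $0\le\xi\le\pi$. Together these facts give $|\Theta|\le q|\xi|$. From $|\hat\nu-p|\le q$ and convexity of the exponential function,
\[
e^{-\Theta^2/2}\ge\cos\Theta\ge\frac1{2p}e^{-L}+\frac{p-q}{2p}e^{L}\ge e^{-qL/p},
\]
which is the second inequality in \eqref{2.3}. The third one follows from $-\psi''(x)=q_x(1-q_x)\le pq$, where $q_x=qe^{-x}/(p+qe^{-x})\le q\le\frac12$.
\end{proof}

Let $X_\nu$ be the matrix solution of
\[
\dot X(t)=-aX(t)-B\int X(t-\theta)\nu(d\theta),\qquad X(0)=I,\qquad X(t)=0,\quad t<0 .
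\]
For large $\Re s$ its Laplace transform is the inverse of $\Delta_\nu(s)=(s+a)I+\hat\nu(s)B$. For $\nu=\delta_h$ the notation $X_h$, $\Delta_h$ is used. The deterministic system with the discrete delay $h$ is exponentially stable if and only if
\begin{equation}\label{2.4}
\det\Delta_h(z)\ne0\quad\text{for}\quad\Re z\ge0 .
\end{equation}
Matrix inequalities below are understood in the sense of quadratic forms.

\begin{theorem}\label{T2.1}
Let $a\ge0$, let $\nu$ be admissible, and let \eqref{2.4} hold with $h=h_\nu(a)$. Then $\Delta_\nu(s)^{-1}$ exists and is bounded for $\Re s\ge0$, $X_\nu\in L^2(0,\infty)$, and for every matrix $Q\ge0$
\begin{equation}\label{2.5}
\int_0^\infty X_\nu(t)QX_\nu^*(t)dt\le\int_0^\infty X_h(t)QX_h^*(t)dt .
\end{equation}
\end{theorem}

\begin{proof}
We construct an analytic map $\chi:\Pi\to\Pi$, independent of $B$, such that
\begin{equation}\label{2.6}
(\chi(s)+a)e^{h\chi(s)}=\frac{s+a}{\hat\nu(s)} .
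\end{equation}

\emph{Step 1.} The function $\Lambda(z)=\log(z+a)+hz$ maps $\Pi$ conformally onto
\[
\Omega=\{x+iy:\ e^x>a,\ |y|<Y(x)\},\qquad
Y(x)=\arccos(ae^{-x})+h\sqrt{e^{2x}-a^2}.
\]
Indeed, $\Re\Lambda'\ge h$ in $\Pi$. So $|\Lambda(z)-\Lambda(z')|\ge h|z-z'|$ in $\Pi$ and, by continuity, in $\overline\Pi\setminus\{-a\}$. The imaginary axis, without the origin if $a=0$, is mapped onto $\partial\Omega$. Hence the connected open set $\Lambda(\Pi)$ misses $\partial\Omega$. It contains the point $\Lambda(1)\in\Omega$ and therefore lies in $\Omega$. It is relatively closed in $\Omega$, because $\Lambda(z)\to\infty$ as $z\to\infty$ or $z\to-a$. Since $\Omega$ is connected, $\Lambda(\Pi)=\Omega$.

\emph{Step 2.} Let us show that $\log(s+a)+\psi(s)\in\Omega$ for $s\in\Pi$. Write $\psi(s)=L+i\Theta$, where $L\ge0$ because $|\hat\nu|\le1$. Put
\[
x_0=\log|s+a|,\qquad x=x_0+L,\qquad \eta=\sqrt{e^{2x}-a^2}\ge\sqrt{|s|^2+2a\Re s}>|\Im s| .
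\]
By \eqref{2.2}, or by its limit as $a\to0$, we have $|\Theta|\le h\eta+aL/\eta$. On $[x_0,x]$ the derivative of $\arccos(ae^{-u})$ equals $a/\sqrt{e^{2u}-a^2}\ge a/\eta$. Therefore
\[
|\arg(s+a)|=\arccos\frac{a+\Re s}{|s+a|}<\arccos(ae^{-x_0})\le\arccos(ae^{-x})-\frac{aL}\eta .
\]
Adding the two estimates gives $|\arg(s+a)+\Theta|<Y(x)$, as required.

So the map $\chi(s)=\Lambda^{-1}(\log(s+a)+\psi(s))$ takes $\Pi$ into $\Pi$ and satisfies \eqref{2.6}. If $a>0$, then $\psi(a)=ah$ by \eqref{2.1}, so that $\chi(a)=a$. If $a=0$, then \eqref{2.6} gives $|\chi(s)|\le|s/\hat\nu(s)|$, and hence
\begin{equation}\label{2.7}
\frac{\chi(s)}{s}=\frac{e^{-h\chi(s)}}{\hat\nu(s)}\to1,\qquad s\to0,\quad s\in\Pi .
\end{equation}

\emph{Step 3.} By \eqref{2.6}, $\Delta_\nu(s)=\frac{s+a}{\chi(s)+a}\Delta_h(\chi(s))$, that is,
\begin{equation}\label{2.8}
\Delta_\nu(s)^{-1}=\frac{\chi(s)+a}{s+a}\,\Delta_h(\chi(s))^{-1},\qquad s\in\Pi .
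\end{equation}
By \eqref{2.4}, both $\Delta_h(z)^{-1}$ and $(z+a)\Delta_h(z)^{-1}$ are bounded in $\overline\Pi$. Together with \eqref{2.7} in the case $a=0$, this shows that $\Delta_\nu^{-1}$ is bounded in $\Pi$. By continuity of $\Delta_\nu$ the inverse exists and is bounded in $\overline\Pi$.

Fix vectors $u,v$ and put $f=u^*\Delta_h^{-1}v\in H^2$, $f_\nu=u^*\Delta_\nu^{-1}v$. We claim that $f_\nu\in H^2$ and $\|f_\nu\|_{H^2}\le\|f\|_{H^2}$. For $a>0$, identity \eqref{2.8} reads $f_\nu(s)=F(\chi(s))/(s+a)$ with $F(z)=(z+a)f(z)$, and the claim is Theorem \ref{T1.1}(a). For $a=0$ use the unitary involution $(Uf)(z)=z^{-1}f(1/z)$ of $H^2$. Then \eqref{2.8} reads $Uf_\nu=(Uf)\circ\tilde\chi$ with $\tilde\chi(z)=1/\chi(1/z)$, and the claim follows from \eqref{2.7} and Theorem \ref{T1.1}(b).

By the Paley--Wiener theorem, $\int_0^\infty|u^*X_\nu v|^2dt\le\int_0^\infty|u^*X_hv|^2dt$. This is \eqref{2.5} for $Q=vv^*$, and the general case is obtained by summation.
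\end{proof}

\begin{remark}
By Step 1, condition \eqref{2.4} means that every eigenvalue $\lambda$ of $B$ satisfies either $|\lambda|<a$, or $|\lambda|\ge a$, $\lambda\neq0$ and
\begin{equation}\label{2.9}
h\sqrt{|\lambda|^2-a^2}<\arccos(-a/|\lambda|)-|\arg\lambda| .
\end{equation}
Locating the spectrum of $B$ relative to the image of $\Pi$ under a scalar function is a standard way to study deterministic stability, see \cite{HTI,JeCa}. Inequality \eqref{2.5} needs more than an inclusion of such images, since $(z+a)e^{hz}$ is far from being univalent. This is why the argument is carried out for the logarithms.
\end{remark}

\section{Mean square stability of the linear system}

Throughout this section $g\equiv0$. For $h>0$ define the commuting $d^2\times d^2$ matrices
\begin{equation}\label{3.1}
\begin{gathered}
B_1=B\otimes I,\qquad B_2=I\otimes B,\qquad M=B_1B_2-a^2I,\\
C=\sum_{k\ge0}\frac{h^{2k}(-M)^k}{(2k)!},\qquad
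S=\sum_{k\ge0}\frac{h^{2k+1}(-M)^k}{(2k+1)!},\\
D=2a(C+aS)+B_1+B_2-2B_1B_2S .
\end{gathered}
\end{equation}
The next lemma is the usual computation of a delay Lyapunov matrix \cite{Kh}, which here can be done in closed form.

\begin{lemma}\label{L3.1}
If \eqref{2.4} holds, then $D$ is invertible and $\int_0^\infty X_h(t)\otimes X_h(t)\,dt=D^{-1}(C+aS)$.
\end{lemma}

\begin{proof}
Put $V(t)=\int_{\mathbf R}X_h(u+t)\otimes X_h(u)\,du$. Integrating the derivative of $X_h\otimes X_h$, we get
\begin{equation}\label{3.2}
2aV(0)+B_1V(-h)+B_2V(h)=I .
\end{equation}
On $(0,h)$ the column $y(t)$ with the blocks $V(t)$, $V(t-h)$ satisfies
\[
\dot y=Ny,\qquad N=\begin{pmatrix}-aI&-B_1\\B_2&aI\end{pmatrix},\qquad N^2=-M,\qquad e^{\pm hN}=C\pm SN,
\]
where $M,C,S$ act on each block. The second row of $y(h)=e^{hN}y(0)$ and the first row of $y(0)=e^{-hN}y(h)$ give
\[
(C+aS)V(-h)=(I-SB_2)V(0),\qquad (C+aS)V(h)=(I-SB_1)V(0).
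\]
Multiplying \eqref{3.2} by $C+aS$, we obtain $DV(0)=C+aS$.

The eigenvalues of $D$ are obtained by replacing $B_1,B_2$ in \eqref{3.1} with eigenvalues $\lambda,\mu$ of $B$. Suppose that one of them vanishes, and let $c_0,s_0$ be the corresponding values of $C,S$. The matrices $D$ and $V(0)$ commute. Applying $V(0)D=C+aS$ to the tensor product of the two eigenvectors, we find $c_0=-as_0$. Then $c_0^2+(\lambda\mu-a^2)s_0^2=1$ gives $\lambda\mu s_0^2=1$, and the vanishing of the eigenvalue gives $(\lambda+\mu)s_0=2$. Thus $\lambda s_0=1$. For both roots of $z^2=a^2-\lambda\mu$ we have $e^{-zh}=c_0-zs_0$, and so $z+a+\lambda e^{-zh}=0$. This contradicts \eqref{2.4}.
\end{proof}

Denote by $\rho$ the spectral radius and consider the condition
\begin{equation}\label{3.3}
\rho\Bigl(D^{-1}(C+aS)\sum_{j=1}^n\sigma_j\otimes\sigma_j\Bigr)<1 .
\end{equation}
By Lemma \ref{L3.1}, the matrix in \eqref{3.3} represents for $\nu=\delta_h$ the order preserving operator
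\[
\mathcal T_\nu(Q)=\sum_{j=1}^n\int_0^\infty X_\nu(t)\sigma_jQ\sigma_j^*X_\nu^*(t)dt ,
\]
which in this case is denoted by $\mathcal T_h$.

Put $(\nu*x)(t)=\int_{[0,t]}x(t-\theta)\nu(d\theta)$ and $\|x\|_T^2=\E\int_0^T|x(t)|^2dt$. Initial functions and perturbations will be treated as forcing terms in the system
\begin{equation}\label{3.4}
dx+(ax+B\,\nu*x+f_0)dt+\sum_{j=1}^n(\sigma_j\,\nu_j*x+f_j)dw_j=0,\qquad t\ge0,
\end{equation}
where $f_0,\dots,f_n$ are progressively measurable with $\|f_j\|_T<\infty$, and $\E|x(0)|^2<\infty$. As usual, \eqref{3.4} has a unique solution, and $\E\sup_{t\le T}|x(t)|^2<\infty$.

\begin{lemma}\label{L3.2}
Let $\nu$ be admissible and let \eqref{2.4}, \eqref{3.3} hold with $h=h_\nu(a)$. Then there is $K$ such that for all solutions of \eqref{3.4}, all $T>0$ and all stopping times $\tau\le T$
\begin{equation}\label{3.5}
\|x\|_T^2+\E|x(\tau)|^2\le K\Bigl(\E|x(0)|^2+\sum_{j=0}^n\|f_j\|_T^2\Bigr).
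\end{equation}
\end{lemma}

\begin{proof}
By \eqref{3.3}, the series $Q=\sum_{k\ge0}\mathcal T_h^k(I)$ converges. We have $Q\ge I$ and $\mathcal T_h(Q)=Q-I\le\gamma Q$ with some $\gamma<1$. Theorem \ref{T2.1} gives
\begin{equation}\label{3.6}
\mathcal T_\nu(Q)\le\gamma Q .
\end{equation}
By variation of constants, $x=y-Z$, where
\begin{align*}
y(t)&=X_\nu(t)x(0)-\int_0^tX_\nu(t-u)f_0(u)du-\sum_j\int_0^tX_\nu(t-u)f_j(u)dw_j(u),\\
Z(t)&=\sum_j\int_0^tX_\nu(t-u)\sigma_j(\nu_j*x)(u)dw_j(u).
\end{align*}
The function $X_\nu$ is square integrable and has a bounded Laplace transform. So Plancherel's theorem and It\^o's isometry bound $\|y\|_T^2$ by the right-hand side of \eqref{3.5}, with a constant independent of $T$.

Put $W=\int_0^T\E\,xx^*dt$ and let $\kappa$ be the least number with $W\le\kappa Q$. By the Cauchy--Schwarz inequality, $(\nu_j*x)(\nu_j*x)^*\le\nu_j*(xx^*)$. Hence It\^o's isometry and \eqref{3.6} give
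\[
\int_0^T\E\,ZZ^*dt\le\mathcal T_\nu(W)\le\kappa\gamma Q .
\]
Choose $\varepsilon>0$ with $(1+\varepsilon)\gamma<1$. From $xx^*\le(1+\varepsilon^{-1})yy^*+(1+\varepsilon)ZZ^*$ it follows that
\[
\kappa\le(1+\varepsilon^{-1})\|y\|_T^2+(1+\varepsilon)\gamma\kappa .
\]
This bounds $\|x\|_T^2\le\kappa\operatorname{Tr}Q$. Finally, It\^o's formula yields
\[
\E|x(\tau)|^2\le\E|x(0)|^2+2\|x\|_T\|ax+B\,\nu*x+f_0\|_T+\sum_j\|\sigma_j\,\nu_j*x+f_j\|_T^2,
\]
and convolution with a probability measure does not increase $\|\cdot\|_T$.
\end{proof}

\begin{theorem}\label{T3.1}
For any $a\ge0$, $h>0$ and any matrices $B,\sigma_j$ the following statements about the zero solution of \eqref{1.1} with $g\equiv0$ are equivalent.
\begin{itemize}
\item[\rm(i)] Conditions \eqref{2.4} and \eqref{3.3} hold.
\item[\rm(ii)] It is exponentially mean square stable for $\nu=\delta_h$, $\nu_j=\delta_0$.
\item[\rm(iii)] For every admissible $\nu$ with $h_\nu(a)=h$ and for all $\nu_j$ it is asymptotically mean square stable, and it is exponentially mean square stable whenever $\nu$ and all $\nu_j$ have a finite exponential moment.
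\end{itemize}
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(iii). System \eqref{1.1} has the form \eqref{3.4} with
\begin{equation}\label{3.7}
f_0(t)=B\int_{(t,\infty)}\phi(t-\theta)\nu(d\theta),\qquad
f_j(t)=\sigma_j\int_{(t,\infty)}\phi(t-\theta)\nu_j(d\theta).
\end{equation}
The first moments are finite, so $\sup_T\|f_j\|_T\le\mathrm{const}\,\|\phi\|$. By \eqref{3.5}, the function $\E|x(t)|^2$ is integrable and is bounded by $\mathrm{const}\,\|\phi\|^2$. By It\^o's formula its derivative is integrable as well, so it tends to zero.

Suppose that there are exponential moments. The process $\tilde x(t)=e^{\varepsilon t}x(t)$ satisfies \eqref{3.4} with the forcing terms
\begin{align*}
\tilde f_0(t)&=e^{\varepsilon t}f_0(t)-\varepsilon\tilde x(t)+B\int_{[0,t]}(e^{\varepsilon\theta}-1)\tilde x(t-\theta)\nu(d\theta),\\
\tilde f_j(t)&=e^{\varepsilon t}f_j(t)+\sigma_j\int_{[0,t]}(e^{\varepsilon\theta}-1)\tilde x(t-\theta)\nu_j(d\theta).
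\end{align*}
Here $\|\tilde f_j\|_T\le\mathrm{const}\,\|\phi\|+o(1)\|\tilde x\|_T$ as $\varepsilon\to0$, uniformly in $T$. For small $\varepsilon>0$ the last term is absorbed by the left-hand side of \eqref{3.5}, and $\E|\tilde x(t)|^2\le\mathrm{const}\,\|\phi\|^2$.

(iii)$\Rightarrow$(ii). The distribution $\delta_h$ is admissible and $h_{\delta_h}(a)=h$.

(ii)$\Rightarrow$(i). Let $x_k$ be the solution with zero history and $x_k(0)=e_k$, the $k$th unit vector. Then $\E x_k(t)=X_h(t)e_k$ decays exponentially, which gives \eqref{2.4}. By It\^o's isometry, the finite matrix $W=\sum_k\int_0^\infty\E\,x_kx_k^*dt$ satisfies
\[
W=\int_0^\infty X_hX_h^*dt+\mathcal T_h(W).
\]
The integral is positive definite. Hence $W>0$ and $\mathcal T_h(W)\le\gamma W$ with $\gamma<1$. Since $\mathcal T_h$ preserves the order of Hermitian matrices, its powers tend to zero. This is \eqref{3.3}.
\end{proof}

It is now shown that the choice \eqref{2.1} of the discrete delay is forced.

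\begin{theorem}\label{T3.2}
Let $\nu$ be admissible and $h'>0$. Suppose that $a>0$ and $h'\ne h_\nu(a)$, or that $a=0$ and $h'<h_\nu(0)$. Then there are numbers $b,\sigma$ such that the zero solution of the scalar equation
\[
dx(t)+\Bigl(ax(t)+b\int x(t-\theta)\nu(d\theta)\Bigr)dt+\sigma x(t)dw(t)=0
\]
is not mean square stable, but becomes exponentially mean square stable when $\nu$ is replaced by $\delta_{h'}$.
\end{theorem}

\begin{proof}
Let $|b|$ be small, with $b>0$ if $a=0$. Then \eqref{2.4} holds for both $h_\nu(a)$ and $h'$. So $J_\nu=\int_0^\infty X_\nu^2dt$ and the corresponding integral $J_{h'}$ for $\delta_{h'}$ are finite. If $a>0$, Cauchy's formula gives
\[
J_\nu=\frac1{2\pi}\int\frac{d\xi}{|i\xi+a+b\hat\nu(i\xi)|^2}=\frac1{2a}-\frac{b\,\hat\nu(a)}{2a^2}+O(b^2).
\]
Since $\hat\nu(a)\ne e^{-ah'}$, we have $J_\nu>J_{h'}$ for small $b$ of a suitable sign.

If $a=0$, we use the neutral type transformation, as in \cite{Sh18}. Put $\bar\nu(u)=\nu((u,\infty))$ and
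\[
z(t)=X_\nu(t)-b\int_0^t\bar\nu(u)X_\nu(t-u)du .
\]
Then $\dot z=-bX_\nu$, $z(0)=1$, and $z(t)\to0$ because $z,\dot z\in L^2$. Integration of the derivative of $z^2$ gives
\[
\frac1{2J_\nu}=b-b^2\int_0^\infty\bar\nu(u)k(u)du,\qquad
k(u)=\frac1{J_\nu}\int_0^\infty X_\nu(t+u)X_\nu(t)dt .
\]
By the Cauchy--Schwarz inequality, $|k|\le1$ and $|\dot k|\le b$, while $k(0)=1$. Dominated convergence gives $1/(2J_\nu)=b-b^2h_\nu(0)+o(b^2)$. The same formula holds for $\delta_{h'}$, so again $J_\nu>J_{h'}$ for small $b$.

Choose $\sigma$ with $\sigma^2J_{h'}<1<\sigma^2J_\nu$. The equation with $\delta_{h'}$ is exponentially mean square stable by Theorem \ref{T3.1}. For $\nu$, zero history and $x(0)=1$, the function $y(t)=\E x^2(t)$ satisfies
\[
y(t)=X_\nu^2(t)+\sigma^2\int_0^tX_\nu^2(t-u)y(u)du .
\]
If $y$ were bounded, the Laplace transform would give $\sigma^2\int_0^\infty e^{-st}X_\nu^2dt<1$ for all $s>0$. This contradicts $\sigma^2J_\nu>1$.
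\end{proof}

\begin{remark}\label{R3.1}
For $a>0$ the admissibility assumption cannot be dropped, even without noise. Take $d=1$, $a=1$, $B=1.1$ and $\nu=0.04\,\delta_0+0.96\,\delta_T$. Then $h_\nu(1)<\log25<3.3$ for every $T$, and \eqref{2.9} holds because $3.3\sqrt{0.21}<\pi/2$. But the equation is $\dot x(t)=-1.044\,x(t)-1.056\,x(t-T)$, which is unstable for large $T$.
\end{remark}

\section{Stability in probability of the nonlinear system}

In this section the nonlinearity $g$ is restored and the coefficients $c=(a,B,\sigma_1,\dots,\sigma_n)$ are allowed to depend on time. The measures $\nu$, $\nu_j$ are fixed.

\begin{theorem}\label{T4.1}
Let $\nu$ be admissible. Let $\mathcal K$ be a compact set of coefficients, each of which satisfies $a\ge0$, \eqref{2.4} and \eqref{3.3} with $h=h_\nu(a)$. Then there is $\varepsilon_0>0$ with the following property. If
\[
c(t)\in\mathcal K,\qquad |c(t)-c(u)|\le\varepsilon_0|t-u|,\qquad t,u\ge0,
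\]
then the zero solution of \eqref{1.1} with the coefficients $c(t)$ is stable in probability, and the zero solution of its linear part is asymptotically mean square stable. In particular, this holds for constant coefficients satisfying \eqref{2.4}, \eqref{3.3}.
\end{theorem}

\begin{proof}
\emph{Step 1.} We extend \eqref{3.5} to the coefficients $c(t)$. It is enough to bound $\|x\|_T$, since the other term is then bounded by It\^o's formula as before. A uniformly small change of the coefficients in \eqref{3.4} can be moved to the forcing terms and absorbed by the left-hand side of \eqref{3.5}. By compactness there are $\beta,K'>0$ such that \eqref{3.5} holds with the constant $K'$ whenever the coefficients stay within distance $\beta$ of one point of $\mathcal K$.

For $\ell>0$ and $k=0,1,\dots$ put $\zeta_k(t)=\cos\frac\pi2(t/\ell-k)$ if $|t-k\ell|\le\ell$, and $\zeta_k(t)=0$ otherwise. For $0\le\theta\le t$ we have
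\begin{equation}\label{4.1}
\sum_k\zeta_k^2=1,\qquad\sum_k\dot\zeta_k^2=\frac{\pi^2}{4\ell^2}\ \text{ a.e.},\qquad
\sum_k(\zeta_k(t)-\zeta_k(t-\theta))^2\le\min\Bigl\{2,\frac{\pi^2\theta^2}{4\ell^2}\Bigr\}.
\end{equation}
Put $\varepsilon_0=\beta/\ell$. Let $c^k(t)=c(t)$ on the support of $\zeta_k$ and $c^k(t)=c(k\ell)$ elsewhere. These coefficients stay within distance $\beta$ of $c(k\ell)$. The process $y_k=\zeta_kx$ satisfies \eqref{3.4} with the coefficients $c^k$ and the forcing terms
\[
\zeta_kf_0-\dot\zeta_kx+B^k\bigl(\zeta_k(\nu*x)-\nu*y_k\bigr),\qquad
\zeta_kf_j+\sigma_j^k\bigl(\zeta_k(\nu_j*x)-\nu_j*y_k\bigr).
\]
By \eqref{4.1} and the Cauchy--Schwarz inequality,
\[
\sum_k\|\zeta_k(\nu*x)-\nu*y_k\|_T^2\le\|x\|_T^2\int\min\Bigl\{2,\frac{\pi^2\theta^2}{4\ell^2}\Bigr\}\nu(d\theta),
\]
and the same holds for $\nu_j$. Summing the estimates \eqref{3.5} for all $y_k$, we obtain
\[
\|x\|_T^2\le K'\Bigl(\E|x(0)|^2+3\sum_{j=0}^n\|f_j\|_T^2+\epsilon(\ell)\|x\|_T^2\Bigr).
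\]
Here $\epsilon(\ell)$ depends only on $\ell$, $\mathcal K$, $\nu$, $\nu_j$, and tends to zero as $\ell\to\infty$. Fixing $\ell$ with $K'\epsilon(\ell)\le\frac12$, we get \eqref{3.5}. Asymptotic mean square stability of the linear part follows as in Theorem \ref{T3.1}.

\emph{Step 2.} Let $x$ be a solution of \eqref{1.1} with $\sup|\phi|\le\delta<r$, and let $\tau$ be the first time when $|x(t)|=r$. Let $\tilde x$ be the solution of \eqref{3.4} with $\tilde x(0)=\phi(0)$ and the forcing terms \eqref{3.7}, with $\tilde g(t)=g(t,x_t)\mathbf 1_{\{t<\tau\}}$ added to $f_0$. By uniqueness, $\tilde x=x$ up to time $\tau$. Hence
\[
|\tilde g(t)|\le r^{\alpha-1}\bigl((G*|\tilde x|)(t)+\delta\,G((t,\infty))\bigr),\qquad
\|\tilde g\|_T\le\mathrm{const}\;r^{\alpha-1}(\|\tilde x\|_T+\delta).
\]
For all small enough $r$ the term with $\|\tilde x\|_T$ is absorbed in \eqref{3.5}, and
\[
r^2\,\mathbf P\{\tau\le T\}\le\E|\tilde x(\min\{\tau,T\})|^2\le K''\delta^2
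\]
with $K''$ independent of $T$ and $\delta$. Thus $\mathbf P\{\sup_{t\ge0}|x(t)|>r\}\le K''\delta^2/r^2$, which proves stability in probability.
\end{proof}

\section{Particular cases of stability condition \eqref{3.3}}

Let $n=1$, $\sigma_1=\sigma I$, $p=\frac12\sigma^2$, and let $B$ be arbitrary. The eigenvalues of $D^{-1}(C+aS)$ are the numbers $J(\lambda,\mu)=\int_0^\infty x_\lambda x_\mu dt$. Here $\lambda,\mu$ are eigenvalues of $B$, and $x_\lambda$ is the scalar fundamental solution with the coefficient $\lambda$ and the delay $h$. By the Cauchy--Schwarz inequality, the largest modulus is attained for some pair with $\mu=\bar\lambda$. So, under \eqref{2.4}, condition \eqref{3.3} means that for every eigenvalue $\lambda$
\begin{equation}\label{5.1}
p<a+\frac{\Re\lambda-|\lambda|^2\omega^{-1}\sin\omega h}{\cos\omega h+a\omega^{-1}\sin\omega h},\qquad\omega^2=|\lambda|^2-a^2 .
\end{equation}
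The number $\omega$ may be imaginary, and $\omega^{-1}\sin\omega h=h$ if $\omega=0$.

\begin{example}
For the scalar equation
\[
dx(t)+\Bigl(b\int_{t-T}^tx(u)du+cx^2(t-T)\Bigr)dt+\sigma x(t-\tau)dw(t)=0,\qquad b>0,
\]
the multi-condition of \cite[Example 4.1]{Sh18} gives $p<bT(1-R)$ with $R=\frac12bT^2$. Here $a=0$, $B=bT$, the distribution is uniform and $h=T/2$. By Theorem \ref{T4.1} and \eqref{5.1}, the zero solution is stable in probability if
\[
R<\frac\pi2,\qquad p<bT\,\frac{1-\sin R}{\cos R}.
\]
This region is strictly larger, because $(1-\sin R)/\cos R$ is strictly convex on $[0,\pi/2)$ and $1-R$ is its tangent at zero. For $T=0.5$ and $b=9$ the earlier condition fails even without noise, while the new one admits $p=1$.
\end{example}

\begin{example}
For the gamma distribution with shape $k$ and mean $m$ we have $h_\nu(a)=\frac ka\log(1+\frac{am}k)$. Let $d=1$, $B=b>a>0$, and let the noise be absent. Put $h_*=\arccos(-a/b)/\sqrt{b^2-a^2}$. The condition of \cite{BeCr} is $m<h_*$. Theorem \ref{T3.1} gives exponential stability in the larger range
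\[
m<\frac ka\bigl(e^{ah_*/k}-1\bigr).
\]
\end{example}

\begin{example}
The following system cannot be split into scalar equations. Let $a=0$, $n=1$,
\[
B=\begin{pmatrix}b&c\\0&b\end{pmatrix},\qquad\sigma_1=\begin{pmatrix}0&0\\\sigma&0\end{pmatrix},\qquad b>0 .
\]
Condition \eqref{2.4} is $R=bh<\pi/2$. The operator $\mathcal T_h$ has rank at most one, and its spectral radius is $\sigma^2c^2\,\partial_\lambda\partial_\mu J(b,b)$. By Lemma \ref{L3.1},
\[
J(\lambda,\mu)=\frac{\cos\omega h}{\lambda+\mu-2\omega\sin\omega h},\qquad\omega^2=\lambda\mu .
\]
After differentiation, \eqref{3.3} becomes
\[
\sigma^2c^2\Bigl[F+\frac{1+F^2}2\bigl((1+R^2)F-R\bigr)\Bigr]<8b^3,\qquad F=\frac{\cos R}{1-\sin R}.
\]
Together with $R<\pi/2$, this is the exact condition for statement (iii) of Theorem \ref{T3.1}, that is, for stability of the linear system under all admissible distributions with mean $h$.
\end{example}

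\section{Conclusions}

For stochastic systems with a scalar damping $a\ge0$ and a common admissible delay distribution, one discrete delay dominates all distributions with the same value of $h_\nu(a)$. It does so simultaneously for all feedback and noise matrices. Mean square stability of the whole family is therefore decided by the eigenvalue condition \eqref{2.4} and one spectral radius \eqref{3.3}. The same two conditions give stability in probability of the nonlinear system with constant or slowly varying coefficients.

The method does not cover a general matrix in the non-delay term or different distributions in different entries of $B$. For $a>0$ some restriction on the distribution is necessary by Remark \ref{R3.1}. Whether the matrix inequality \eqref{2.5} holds for all distributions with finite mean when $a=0$ is not settled here.

\end{document}
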